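# Learning Hypertrees from Rounded Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a distance an oracle must reveal for orderly hypertrees to be learned efficiently. Our oracle rounds each distance up to the next member of a fixed set $D$ of thresholds. For every $D$, we determine the query complexity up to an absolute constant factor. The algorithm is deterministic, and the lower bound allows randomization and error. The bound known for exact distances survives if and only if $D$ contains 1 and 2, and each threshold $t$ is followed by one that is at most $2t+1$. Rounding to powers of $b$ has a sharp transition at $b=2$, even for ordinary trees of degree three: $O(n\log n)$ queries suffice for $b\le2$, while the complexity is $\Theta(n^2/\log n)$ for every fixed $b>2$.

## 1 Introduction

The cost of learning a tree from shortest-path queries (SP-queries) is well understood. Following work on evolutionary trees by Hein (1989), Brodal et al. (2001) and King et al. (2003), Bastide and Groenland (2025) showed that it is $\Theta(n\Delta\log_\Delta n)$ for trees with $n$ vertices and degree $\Delta$. Recent work treats wider graph classes, still with exact distances (Kaudan and Nayyeri, 2026; Buraczewski and Gawrychowski, 2026).

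Fallat et al. (2025) extended the theory to *orderly hypertrees* of diameter at least three. For $n$ vertices, $m$ edges and edge degree $\Delta$, they proved that the deterministic complexity is $\Theta(n\Delta\log_\Delta m)$. Since long distances are hard to measure, they also considered an oracle that reports distances only up to a constant $d\ge2$. The complexity then rises to $\Theta(nm)$.

How far can the oracle be weakened before the first bound fails, and what happens between the two bounds? We answer both questions for all oracles that round distances to a fixed set of thresholds. These are exactly the oracles that report a monotone function of the distance. The answer is a single formula (Theorems 10 and 13), which includes the following cases.

| Thresholds | Query complexity |
|---|---|
| $1,2,4,8,16,\dots$, or $1,2,5,11,23,\dots$ | $\Theta(n\Delta\log_\Delta m)$ |
| $2$ and all $\lfloor b^i\rfloor$, for fixed $b>2$ | $\Theta(nm/\log_\Delta m)$ |
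| $1,2,\dots,d$, for any $d\ge2$ | $\Theta(n\Delta\log_\Delta m+nm/d)$ |
| $1$ is a threshold and $2$ is not | $\Theta(n^2)$ |

Thus the offline bounds of Fallat et al. and of Bastide and Groenland can be attained from $\lceil\log_2(\text{distance})\rceil$ alone. With base $2.01$, the cost is within a logarithmic factor of the cost of seeing no distance beyond two. Every growth rate $nm^\alpha$ with $0<\alpha<1$ also occurs.

The number two arises as follows. Let $u$ and $v$ be equally far from a root. Moving $u$ towards the root reduces its distance from $v$ until that distance has halved, and increases it afterwards. A threshold $t$ therefore lets us compare the distance of $u$ and $v$ with any integer in $[t,2t]$. Our lower bound hides branchings in the ranges that these intervals miss. Our algorithm shows that there is no other obstruction. Its main difficulty is that the distances from the root are themselves rounded.

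We use several earlier ideas. Skeletons are due to Fallat et al. Building a tree layer by layer, and trying branches in order of size, follows Bastide and Groenland. So does the idea of counting negative answers one coordinate at a time, which builds on the reduction to partition learning of King et al. Counting transcripts with few positive answers, and permuting the vertices of long paths, appear in Mathieu and Zhou (2013).

The closest earlier work on inexact oracles is that of King et al., who introduced bounded and approximate queries for evolutionary trees and proved trade-offs for them. Our term $nm/d$ is a hypertree counterpart of such a trade-off. Moran and Nesterova (2025) study the location of a single point under adversarial distance errors. Such errors behave quite differently from rounding (Remark 19).

## 2 Preliminaries

Hypergraphs $H=(V,E)$ are connected, have edges of size at least two, and have no nested edges. The distance $d_H(u,v)$ is the least number of edges on a path from $u$ to $v$. The *edge degree* of an edge is the number of other edges it meets. We call $H$ a *hypertree* if its edges induce subtrees of some tree on $V$. It is *orderly* if, for all distinct edges $e,e'$, every edge either contains $e\cap e'$ or is disjoint from it.

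Let $\mathcal H(n,m,\Delta)$ be the class of orderly hypertrees on a given set of $n$ vertices with diameter at least three, at most $m$ edges, and edge degrees at most $\Delta$. We assume $3\le\Delta\le m$ and $m\ge16$. Lower bounds for this class also assume $n\ge2m$, as in Fallat et al. (2025). Learners are adaptive and know $V$. A randomized learner must be correct with probability at least $2/3$ on every target, and its cost is its worst-case expected number of queries. Put
$$q=\Delta-1,\qquad \Lambda=\Delta\log_\Delta m.$$
Note that $\Delta+\log m=O(\Lambda)$.

**Definition 1.** A *scale* is a set $D$ of positive integers. A *$D$-query* for distinct vertices $u,v$ returns the least $t\in D\cup\{\infty\}$ with $d_H(u,v)\le t$.

SP-queries correspond to $D=\{1,2,3,\dots\}$, and bounded distance queries to $D=\{1,\dots,d\}$. We first dispose of two degenerate cases.

**Proposition 2.** *If $1\notin D$, then $\mathcal H(n,m,\Delta)$ cannot be learned with $D$-queries. If $1\in D$ and $2\notin D$, the query complexity is $\Theta(n^2)$.*

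*Proof.* For the first claim, take an edge of size $n-3$ containing a vertex $x$, and let $c,u,v$ be the other vertices. Add $\{x,c\}$, and then either $\{c,u,v\}$ or both $\{c,u\}$ and $\{c,v\}$. The only distance that differs is $d_H(u,v)\in\{1,2\}$, and both values receive the same answer.

For the second claim, use the example that Fallat et al. give for $D=\{1\}$. Split $V$ into two edges of nearly equal size, and join them by a random edge of size two. All other pairs across the split have distance 2 or 3 and receive the same answer. Finding the joining pair takes $\Omega(n^2)$ queries. Querying all pairs suffices, since the edges are the maximal sets of pairwise adjacent vertices. ∎

From now on, $\{1,2\}\subseteq D$. For $t\in D$, let $t^+$ be the next element of $D\cup\{\infty\}$.

**Definition 3.** Put $g(t)=t^+-2t$. We call $t\in D$ a *gap* if $g(t)\ge1$. Its *capacity* is
$$B(t)=q^{\lfloor g(t)/2\rfloor+1},$$
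which is infinite if $t^+=\infty$. A sequence of gaps $t_1>\dots>t_s$, together with integers $k_1,\dots,k_s$, is *admissible* if
$$2\le k_i\le B(t_i)\quad\text{and}\quad t_i\,k_1\cdots k_i\le m\qquad(1\le i\le s).$$
Let $\Gamma=\Gamma_D(m,\Delta)$ be the maximum of $k_1+\dots+k_s$ over admissible sequences, including the empty one.

We will show that the query complexity is $\Theta(n(\Lambda+\Gamma))$.

Every gap $t$ is at least 2, and sequences of length one give
$$\min\{B(t),\,m/t\}\le\Gamma+2.\tag{1}$$
For $A\ge3$ and $2\le k\le A$ we have $k/\ln k\le2A/\ln A$. Hence
$$2\le k_i\le A\ \text{ and }\ \prod_i k_i\le2m\quad\Longrightarrow\quad\sum_i k_i\le2A\log_A(2m).\tag{2}$$
Finally, let $Y$ be the set of integers in $\bigcup_{t\in D}[t,2t]$. The positive integers missing from $Y$ are those in the open intervals $(2t,t^+)$.

## 3 Rooted Skeletons

The *skeleton* of an orderly hypertree has a black node for each edge. It has a colored node for each set that is a non-empty intersection of two edges. In our version, each vertex lying in just one edge also forms a colored node of its own. A *link* joins each colored node to every edge containing it.

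Fallat et al. (2025, Section 4) show that the colored nodes partition $V$, that the skeleton is a tree $T$, and that the distance of vertices in different nodes is the number of black nodes between them. Our version merely splits some of their leaves. Write $[v]$ for the node containing $v$, and let $\rho$ be the metric of $T$ with links of length $1/2$. Then
$$d_H(u,v)=\max\{1,\rho([u],[v])\}\qquad(u\ne v).\tag{3}$$

We root $T$ at a node $[r]$. Section 4.1 arranges that $[r]=\{r\}$. The *depth* of a node is $\delta(z)=\rho([r],z)$, and it is an integer exactly for colored nodes. We put $\delta(v)=\delta([v])$, and call $V_\ell=\{v:\delta(v)=\ell\}$ a *layer*. A vertex $v$ is *below* $z$, and $z$ is *above* $v$, if $[v]$ is $z$ or a descendant of $z$.

We say that $H$ has been *built to depth $R$* if the learner knows $V_0,\dots,V_R$ and all edges contained in their union. It then knows all nodes of depth less than $R$, and which of these vertices lie below each of them. Such a node is *live* if a vertex of $V_R$ lies below it. If $\delta(v)\ge R$, then every node of depth less than $R$ above $v$ is live.

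**Lemma 4.** *For any node $z$ and $h\ge1$, at most $4q^{\lfloor h/2\rfloor+1}$ colored nodes with children lie exactly $h$ links below $z$.*

*Proof.* It suffices to count the black nodes $h+1$ links below $z$. A colored node has at most $\Delta+1\le2q$ children. A black child of the root has at most $\Delta\le2q$ black grandchildren. Every other black node meets the edge above it, so it has at most $q$. Multiplying these bounds proves the claim. ∎

## 4 Learning Orderly Hypertrees With Rounded Queries

The algorithm first finds the edges at the root. It then alternates between identifying the next layers and attaching them.

### 4.1 The Edges at the Root

Choose any vertex $r$ and query it with all others. Write $N[v]$ for the set of vertices within distance one of $v$. Since the diameter is at least three, some vertex $w$ has distance two from $r$. Find a common neighbor $u$ of $r$ and $w$. Then $[u]\ne[r]$.

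By (3), for any $u\in N[r]\setminus[r]$, the set $N[r]\cap N[u]$ is the edge containing $r$ and $u$. We therefore obtain one edge at $r$ with $O(n)$ queries. While some $u\in N[r]$ lies outside the edges found, we obtain another in the same way.

This finds all edges at $r$ with $O(n\Delta)$ queries. If there are several, their intersection is $[r]$. We set aside the vertices of $[r]\setminus\{r\}$, which lie in the same edges as $r$. Now $H$ is built to depth 1.

### 4.2 Attaching a Known Layer

We use weighted binary search (Gilbert and Moore, 1959). Given positive weights $a_1,\dots,a_p$ of sum $A$, it finds an unknown index $i$ with at most $\log_2(A/a_i)+2$ questions of the form "is $i\ge j$?".

**Lemma 5.** *Suppose that $H$ is built to depth $\ell-1\ge1$ and that the set $V_\ell$ is known. Then $H$ can be built to depth $\ell$ with $O\big((|V_{\ell-1}|+|V_\ell|)(\Lambda+\Gamma)\big)$ $D$-queries.*

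*Proof.* Define the *height* of a node $z$ as $2(\ell-\delta(z))$. Live nodes have height at least 3. We place the vertices $v\in V_\ell$ one at a time, by identifying the nodes of positive height above $v$. A node of positive height is *visited* if it is the root or lies above a vertex already placed.

**Testing a node.** Let $z$ be a live node of height $y\in[t,2t]$, where $t\in D$. Let $u\ne v$ be a vertex below $z$ of depth $\ell-(y-t)$. This depth is at least $\delta(z)$, because $y\le2t$. If the lowest common ancestor of $[u]$ and $[v]$ has height $y'$, then $\rho([u],[v])=y'-(y-t)$. Hence
$$v\text{ is below }z\iff y'\le y\iff d_H(u,v)\le t.$$
So one query *tests* whether $z$ is above $v$. A suitable $u$ is known whenever $y>t$, since $z$ is live. When $y=t$, one is known as soon as a vertex has been placed below $z$.

**The search tree.** Let $C$ consist of the root and the live nodes with height in $Y$, with ancestry inherited from $T$. Its leaves are the edges of height 3, and there are at most $|V_{\ell-1}|$ of them.

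Call $z\in C$ a *gap node* if its height lies in $(2t,t^+]$ for a gap $t$. Its children in $C$ then have height $2t$. By Lemma 4, there are at most $4B(t)$ of them. Each has at least $t-1\ge t/2$ edges below it, so there are also at most $2m/t$.

Any other node of $C$ has height in $(t,2t]$ for some $t\in D$, and can be tested at any time. Its children in $C$, if any, lie one link below it, and there are at most $\Delta+1$ of them. By (1), every node of $C$ has at most $K=\max\{\Delta+1,4\Gamma+8\}$ children.

**Step 1: find the lowest visited node of $C$ above $v$.** Let the weight $w(z)$ be the number of visited nodes in the subtree of $T$ rooted at $z$. At most $2m$ nodes of $T$ have children, so $w(z)\le2m$. A visited non-root node of height $y$ has weight at least $y$.

We search along heavy paths (Sleator and Tarjan, 1983). Let $z_1$ be known to lie above $v$; initially it is the root. Follow heaviest visited children in $C$ to obtain a maximal path $z_1,\dots,z_p$. Put $a_i=w(z_i)-w(z_{i+1})$ for $i<p$, and $a_p=w(z_p)$. Weighted binary search finds the last $z_i$ above $v$ with at most $\log_2(w(z_1)/a_i)+2$ tests.

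Next, test the other visited children of $z_i$ in order of non-increasing weight. If none is above $v$, stop at $z_i$. Otherwise the child $z'$ of some rank $k\ge2$ is above $v$, and we repeat from $z'$. Note that
$$w(z')\le a_i,\qquad w(z')\le w(z_i)/k.$$
By the first inequality, the logarithms telescope. Step 1 thus costs at most $\log_2(2m)+2+K+\sum(k+1)$, where the sum is over the ranks encountered.

By the second inequality, the ranks have product at most $2m$. By (2), those at nodes other than gap nodes sum to $O(\Lambda)$.

Let $k_1,\dots,k_s$ be the ranks at gap nodes, with gaps $t_1>\dots>t_s$. The child chosen at the $i$-th of these has weight at least $2t_i$ and at most $2m/(k_1\cdots k_i)$. So the numbers $\min\{k_i,B(t_i)\}$ form an admissible sequence. Since $k_i\le4B(t_i)$, we get $\sum k_i\le4\Gamma$. Step 1 therefore costs $O(\Lambda+\Gamma)$ per vertex.

**Step 2: descend to a leaf of $C$.** The children of an inner node $z$ of $C$ all have the same height. Let $X(z)$ be the set of these children if they are not gap nodes, and the set of grandchildren of $z$ otherwise. No member of $X(z)$ is a gap node. Starting from the node found in Step 1, repeatedly move from $z$ to the member of $X(z)$ above $v$, using at most $|X(z)|-1$ tests.

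Whenever we move from $z$, the child of $z$ above $v$ is unvisited, and it becomes visited once $v$ is placed. So we move from $z$ at most $K$ times in the whole layer. Writing $\deg z$ for the number of children in $C$, and summing over inner nodes,
$$\sum_z(|X(z)|-1)\le2\sum_z(\deg z-1)\le2|V_{\ell-1}|.$$
Step 2 costs at most $2K|V_{\ell-1}|$ for the whole layer.

**Step 3: find the parent edge.** We now know the edge $e$ of height 3 above $v$. Two vertices of $V_\ell$ are adjacent exactly when they lie below the same edge of height 1. For each visited edge of height 1 below $e$, query $v$ with one vertex placed in it. This takes at most $\Delta$ queries.

If none is adjacent to $v$, then $v$ lies in a new edge $f$. Query $v$ with all of $e\cap V_{\ell-1}$. The adjacent vertices form the node $e\cap f$. This happens at most $\Delta$ times for each $e$, and the sets $e\cap V_{\ell-1}$ partition $V_{\ell-1}$. Step 3 costs at most $\Delta(|V_{\ell-1}|+|V_\ell|)$ in total. ∎

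### 4.3 Identifying the Layers

The queries at $r$ reveal only the sets
$$W_t=\{v:t<\delta(v)\le t^+\},\qquad t\in D.$$
We process the non-empty ones in increasing order. The set $W_1=V_2$ is already a layer. So fix $t\ge2$, and suppose that $H$ is built to depth $R\ge t$. There are two ways to measure the depth of a vertex $v\in W_t$ with $\delta(v)>R$.

**Lemma 6.** *Let $0\le j<R$ be an integer. One query per live node of depth $j$ decides whether $\delta(v)\le t+j$. If so, $O(\log m)$ further queries determine $\delta(v)$.*

*Proof.* Query $v$ with one vertex from each live node of depth $j$. All these distances are at least $\delta(v)-j$, with equality for the node above $v$. This proves the first claim.

Suppose that one of these vertices, $p$, has $d_H(p,v)\le t$. It need not lie above $v$. Let $r=p_0,\dots,p_j=p$ be the vertices of a shortest path. The sequence $d_H(p_i,v)$ starts at $\delta(v)>t$, falls in unit steps, and is non-decreasing afterwards. Its last term is at most $t$. Hence $d_H(p_i,v)\le t$ exactly when $i\ge\delta(v)-t$, and binary search finds $\delta(v)$. ∎

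We call this operation *probing $v$ at depth $j$*.

Now let $c$ be the deepest node of depth less than $R$ that lies above all of $V_R$, and put $a=\delta(c)$. There is only one live node at each depth $j\le a$, so probes at these depths are cheap. If $a$ is small, the branching at $c$ lets us use the next threshold instead.

**Lemma 7.** *Suppose that $t^+<\infty$, and let $y$ be an integer with $t^++2a-R\le y<t^+$. Two queries decide whether $\delta(v)\le y$.*

*Proof.* The integer $j=t^++2a-y$ satisfies $2a<j\le R$. In particular, $a+1/2<R$, so the choice of $c$ implies that it has two live children. Choose vertices $u,u'$ of depth $j$ below different children of $c$. The vertex $v$ is below $c$, and it is below at most one of these two children. Therefore
$$\max\{d_H(u,v),d_H(u',v)\}=\delta(v)+j-2a=\delta(v)+t^+-y.$$
Two queries decide whether this maximum is at most $t^+$. ∎

Call a vertex of $W_t$ *pending* until its depth has been determined. We give two procedures. Each starts with $R=t$ and works in rounds.

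A round chooses some $R'>R$ and determines the depth of every pending vertex of depth at most $R'$, and possibly of others. If pending vertices remain, then $R'<t^+$ and the layers up to $R'$ are known. We attach them by Lemma 5, set $R=R'$, and start a new round. Otherwise we attach all remaining layers of $W_t$ and stop.

**Procedure A.** In each round, put $R'=R+\lfloor t/2\rfloor$ and probe every pending vertex at depth $R'-t$.

**Procedure B** (for $t^+<\infty$). Maintain an upper bound $U$ on the depths of pending vertices, initially $t^+$. In each round, put
$$R'=\max\{R+1,\ t+\lfloor a\rfloor\},\qquad U'=\min\{U,\ t^++2a-R\},$$
and do the following.

1. If $U'<U$, use Lemma 7 to decide for each pending $v$ whether $\delta(v)\le U'$. If not, determine $\delta(v)\in(U',U]$ by binary search with the same lemma.
2. If $U'\le R+1$, all remaining pending vertices have depth $R+1$, and so cease to be pending. Otherwise probe each of them at depth $R'-t$, and set $U=U'$.

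Since $2\le t\le R$ and $a<R$, all probes are at depths between $0$ and $R-1$. Both procedures are therefore correct by Lemmas 6 and 7.

### 4.4 Analysis of the Algorithm

The next two lemmas do not count the queries made in calls to Lemma 5.

**Lemma 8.** *Procedure A uses $O(m/t+\log m)$ queries per vertex of $W_t$.*

*Proof.* Put $s=\lfloor t/2\rfloor$. A round probes at depth $R+s-t\le R-s$. Every live node at this depth has at least $s$ edges below it with depths in $(R-s,R)$. These sets of edges are disjoint for different nodes and for different rounds. So all rounds together use at most $m/s$ live nodes. The binary search of Lemma 6 is run once per vertex. ∎

**Lemma 9.** *Procedure B uses $O(\log m+B(t))$ queries per vertex of $W_t$ if $t$ is a gap, and $O(\log m)$ otherwise.*

*Proof.* Each vertex undergoes at most one binary search. This costs $O(\log m)$, since $U-U'\le R\le m$.

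We next bound the number of rounds. Write $g=g(t)$, $L=U-R$, $L'=U'-R'$ and $p=R'-R\ge1$. Clearly $L'\le L-p$. Since $2a\le2(R'-t)+1$, we also have
$$L'\le t^++2a-R-R'\le g+1+p.$$
Adding the two inequalities gives
$$L'-(g+1)\le\tfrac12\big(L-(g+1)\big).$$
Initially $L-(g+1)=t-1$, so $L\le g+1$ after $\lceil\log_2t\rceil$ rounds. Each round decreases $L$, and a round starts only if $L\ge1$. There are thus at most $\lceil\log_2t\rceil+\max\{0,g+1\}$ rounds. Here $t\le m$, and $g+1\le B(t)$ when $t$ is a gap.

Apart from binary searches, a round costs at most three queries per vertex unless it probes at a depth $j>a$. In that case $R'=R+1$ and $j=R+1-t$, and step 2 guarantees $L'\ge1$. Moreover,
$$L'\le t^++2a-2R-1=g+1-2(j-a).$$
So the live nodes of depth $j$ lie $2(j-a)$ links below $c$, where
$$1\le2(j-a)\le g+1-L'\le g.$$
In particular, $t$ is a gap. The values of $L'$ in different rounds are distinct. By Lemma 4, all such probes together cost at most $\sum_{h=1}^{g}4q^{\lfloor h/2\rfloor+1}\le16B(t)$ queries per vertex. ∎

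If $t^+=\infty$, we run Procedure A. Otherwise we run separate copies of both procedures, each with its own calls to Lemma 5, and alternate their queries until one finishes. By (1), the cheaper procedure spends $O(\log m+\Gamma)$ queries per vertex outside those calls. The sets $W_t$ are disjoint, and the bounds of Lemma 5 sum to $O(n(\Lambda+\Gamma))$. We have proved the following.

**Theorem 10.** *For every scale $D\supseteq\{1,2\}$ and every $n$, a deterministic learner that knows only $V$ and $D$ learns $\mathcal H(n,m,\Delta)$ with*
$$O\big(n\Delta\log_\Delta m+n\,\Gamma_D(m,\Delta)\big)$$
*$D$-queries. The implied constant is absolute.*

### 4.5 Asymptotic Optimality of the Algorithm

We begin with a bound for equality questions.

**Lemma 11.** *Let $N\ge3$, let $\kappa\ge2$ be real, and let $f$ be uniform in a set of at least $\kappa^N$ functions on an $N$-element domain. Suppose that a randomized procedure asks questions "$f(u)=j$?" and "$f(u)=f(v)$?", and outputs $f$ with probability at least $2/3$. Then it receives at least $N\kappa/120$ negative answers in expectation.*

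*Proof.* Omit questions whose positive answer follows from earlier positive answers by transitivity. The positive answers then form a forest on the arguments and values, in which no two values are connected. So there are at most $N$ of them.

Fix the random bits, and put $Q=N\kappa/20$ and $p=3/(2\kappa)\le3/4$. Imagine answering each question positively with probability $p$, independently. A given complete transcript with at most $N$ positive and at most $Q$ negative answers has probability at least
$$p^N(1-p)^Q\ge p^Ne^{-2pQ}=p^Ne^{-0.15N}.$$
There are therefore at most $(2e^{0.15}\kappa/3)^N\le\kappa^N/2$ such transcripts, and each has one output.

Hence the probability of being correct with at most $Q$ negative answers is at most $1/2$. This remains true after averaging over the random bits. So more than $Q$ negative answers occur with probability at least $1/6$. ∎

Our hard instances are specified by an integer $\ell\ge3$ and positive integers $\beta_1,\dots,\beta_{2\ell}$ with $\beta_1=1$. Form a rooted tree whose root has height $2\ell$, and in which each node of height $y\ge1$ has $\beta_y$ children of height $y-1$. Regard nodes of even height as vertices, and nodes of odd height as edges containing their neighbors.

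This gives an orderly hypertree of diameter at least three, the *base hypertree*. With $\beta_0=0$, an edge of height $y$ has edge degree at most
$$\beta_{y+1}+\beta_y\beta_{y-1}.\tag{4}$$

We will ensure that there are at most $m/2$ edges. Then there are at most $m$ vertices, since each inner vertex has its own child edge and each leaf has its own parent edge. The remaining $N\ge n/2$ vertices are *hidden*. Add each of them to an independent, uniformly random edge of height 1.

Call $(y,y']$ a *block* if $y<y'$ are consecutive elements of $Y\cup\{0,\infty\}$. In particular, $(2t,t^+]$ is a block for every gap $t$. Let $I_1,\dots,I_s$ be the blocks containing a height with $\beta_y\ge2$, listed from the top. Let $\kappa_i$ be the product of the numbers $\beta_y$ with $y\in I_i$.

**Lemma 12.** *Learning this random hypertree takes at least $N(\kappa_1+\dots+\kappa_s)/120$ $D$-queries in expectation.*

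*Proof.* Describe each edge of height 1 by the choices of children leading to it, grouped by block. This gives a string of length $s$ whose $i$-th letter has $\kappa_i$ possible values. Each leaf, hidden or not, inherits the string of its edge. Let $f_i$ map each hidden vertex to its $i$-th letter. The functions $f_i$ are uniform and independent, and the target determines them.

Queries between base vertices have known answers. Consider a query $(u,v)$ with $v$ hidden and $u$ of height $2j$. If $u$ is a leaf, put $\hat u=u$. Otherwise let $\hat u$ be a fixed base leaf below $u$. If the lowest common ancestor of $\hat u$ and $v$ has height $\phi$, then
$$d_H(u,v)=\max\{j,\ \phi-j\}.\tag{5}$$
For $t\in D$, this is at most $t$ exactly when $j\le t$ and $\phi\le t+j$. If $j\le t$, then $t+j\in Y$. So the answer depends only on the known number $j$ and on the block containing $\phi$.

That block is $I_i$ if the strings of $\hat u$ and $v$ first differ in position $i$. If the strings agree, then $\phi=1$. We can thus simulate the query by asking whether the letters agree in positions $1,2,\dots$, stopping at the first negative answer. Each query produces at most one negative answer.

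Fix $i$ and regard the other functions as internal randomness. By Lemma 11, position $i$ produces at least $N\kappa_i/120$ negative answers in expectation. Summing over $i$ proves the claim. ∎

**Theorem 13.** *For every scale $D\supseteq\{1,2\}$ and every $n\ge2m$, every randomized learner for $\mathcal H(n,m,\Delta)$ needs*
$$\Omega\big(n\Delta\log_\Delta m+n\,\Gamma_D(m,\Delta)\big)$$
*$D$-queries. The implied constant is absolute.*

*Proof.* **The first term.** We may give the learner SP-queries, for which all blocks are single heights. Put $k=\min\{q,\lfloor m/8\rfloor\}\ge2$, $s=\lfloor\log_k(m/8)\rfloor\ge1$ and $\ell=s+2$. Let $\beta_3=\beta_5=\dots=\beta_{2s+1}=k$, and let all other $\beta_y$ be 1.

There are at most $2k^s\le m/4$ edges, and (4) is at most $\Delta$. We have $k=\Omega(\Delta)$ and $m<8k^{s+1}\le\Delta^{5s}$. Lemma 12 gives $\Omega(nsk)=\Omega(n\Lambda)$.

**The second term.** Take an admissible sequence attaining $\Gamma$, and discard the terms with $k_i<32$. By (2), they sum to $O(\log m)$, which the first term covers. The remaining sequence $(t_i,k_i)_{i\le s}$ is admissible, and we may assume that it is non-empty.

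Within $(2t_i,t_i^+]$, give each odd height the *limit* $q$ and each even height the limit 1. There is one exception: if $t_i^+$ is finite and even, then $t_i^+-1$ and $t_i^+$ receive the limits $\lceil\Delta/2\rceil$ and $\lfloor\Delta/2\rfloor$, respectively. Since $\lfloor\Delta^2/4\rfloor\ge q^2/4$, the product of the limits is at least $B(t_i)/4\ge k_i/4$.

Go upwards from height $2t_i+1$, setting $\beta_y$ to its limit as long as the product within this block stays at most $k_i/16$. At the first height where this fails, use the largest integer that keeps the product at most $k_i/16$. Set all other $\beta_y$ to 1. Then
$$k_i/32<\kappa_i\le k_i/16.$$
Let $2\ell-1$ be the least odd number exceeding every $y$ with $\beta_y\ge2$.

We check the edge degrees. The only even heights that can have $\beta_y>1$ are the numbers $t_i^+$. For an edge just below such a height, (4) is at most $\lfloor\Delta/2\rfloor+\lceil\Delta/2\rceil$. For an edge just above it, (4) is at most $1+\lfloor\Delta/2\rfloor$, because any higher block in use starts above $2t_i^+$. For all other edges, it is at most $1+q$.

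It remains to count the edges. Put $P_i=\kappa_1\cdots\kappa_i$. Admissibility gives $t_iP_i\le m/16^i$. In block $i$, the odd heights with $\beta_y\ge2$ are the lowest odd heights, and they carry at most $P_i/2+P_i/4+\dots\le P_i$ edges. Height $2\ell-1$ carries one edge. Every other odd height $y$ carries $P_i$ edges, where $i$ is the largest index with $y<2t_i$. There are at most $t_i$ such heights for each $i$. The number of edges is therefore at most
$$1+\sum_i(t_i+1)P_i\le2\sum_it_iP_i\le\frac{2m}{15}.$$
Lemma 12 now gives $\Omega(n\sum_ik_i)$. ∎

## 5 Learning With Particular Scales

We now evaluate the formula. The bounds below hold for deterministic and randomized learners alike. The first result says exactly how far the oracle of Fallat et al. can be weakened at no asymptotic cost.

**Corollary 14.** *A scale $D$ permits learning $\mathcal H(n,m,\Delta)$ with $O(n\Delta\log_\Delta m)$ queries, for all values of the parameters, if and only if $\{1,2\}\subseteq D$ and $t^+\le2t+1$ for all $t\in D$.*

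*Proof.* Under this condition, every gap has capacity $q$, so $\Gamma=O(\Lambda)$ by (2). Conversely, Proposition 2 shows that 1 and 2 are needed. If $g(t)\ge2$ for some $t$, take $m=tq^2$ and let $\Delta$ grow. Then $\Gamma\ge q^2$, whereas $\Lambda=O(\Delta)$. ∎

The next result extends their bound for bounded distance queries from constant thresholds to all thresholds.

**Corollary 15.** *For $D=\{1,\dots,d\}$ with $d\ge2$, the complexity is $\Theta(n\Delta\log_\Delta m+nm/d)$, uniformly in $d$.*

*Proof.* The only gap is $d$, and its capacity is infinite. So $m/d-2\le\Gamma\le m/d$. ∎

For real $b>1$, let $D_b=\{2\}\cup\{\lfloor b^i\rfloor:i\ge0\}$. A $D_b$-query reveals $\lceil\log_b d_H(u,v)\rceil$ and whether the distance is at most two. In the next theorem, constants may depend on $b$.

**Theorem 16.** *With $D_b$-queries, the complexity of learning $\mathcal H(n,m,\Delta)$ is $\Theta(n\Delta\log_\Delta m)$ if $b\le2$, and $\Theta(nm/\log_\Delta m)$ if $b>2$.*

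*Proof.* Let $b\le2$ and $t\in D_b$. The first power of $b$ that is at least $t+1$ is less than $2t+2$. So $t^+\le2t+1$, and Corollary 14 and Theorem 13 apply.

Let $b>2$, and put $\lambda=\log_\Delta m\ge1$. We have $g(t)=(b-2)t+O(1)$. The least $t\in D_b$ with $g(t)\ge4\lambda$ satisfies $t=O(\lambda)$ and $B(t)\ge q^{2\lambda}\ge m$. By (1), $\Lambda+\Gamma=\Omega(m/\lambda)$.

For the upper bound, $\Lambda=O(m/\lambda)$, because $\Lambda\lambda/m\le\lambda^23^{1-\lambda}$. In an admissible sequence, the terms $k_i\le\sqrt m$ sum to $O(\sqrt m)=O(m/\lambda)$, by (2). At most one term exceeds $\sqrt m$. For that term, $\sqrt m<B(t_i)\le\Delta^{O(t_i)}$. Hence $t_i=\Omega(\lambda)$ and $k_i\le m/t_i=O(m/\lambda)$. ∎

The transition does not depend on the presence of large edges.

**Theorem 17.** *Ordinary $n$-vertex trees of maximum degree three can be learned with $O(n\log n)$ $D_b$-queries if $b\le2$. For every fixed $b>2$, the complexity is $\Theta(n^2/\log n)$.*

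*Proof.* For large $n$, these trees belong to $\mathcal H(n,n-1,4)$. The upper bounds follow from Theorem 10 and the preceding estimates of $\Lambda+\Gamma$.

Let $b>2$ and $h=\lceil\log_2n\rceil$. The least $t\in D_b$ with $g(t)\ge4h$ satisfies $t=O(h)$. Let $k=\Theta(n/\log n)$ be the largest power of two with $k(t+h+2)\le n$. Take a complete binary tree with $k$ leaves, and attach a *leg*, a path of $t+h$ new vertices, to each leaf. Put any leftover vertices on a path attached to the root.

For each of the last $h$ positions on the legs, assign a known set of $k$ hidden vertices to the legs by an independent uniform bijection. Let $f$ map each of the $N=hk$ hidden vertices to its leg.

Consider the distance from a hidden vertex to another vertex. If the latter is on the same leg or is a leftover vertex, the distance is determined by their known positions. Otherwise it exceeds $t$ and is at most $2(t+h+\log_2k)\le t^+$, so the answer is $t^+$.

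Every query can thus be simulated by at most one equality question about $f$. There are $(k!)^h\ge(k/e)^N$ possibilities for $f$. Lemma 11 gives the lower bound $\Omega(Nk)=\Omega(n^2/\log n)$. ∎

The bound for $b\le2$ matches the $\Omega(n\log n)$ lower bound of Bastide and Groenland (2025) for always-correct learners with exact distances. All intermediate exponents occur for scales with $t^+/t\to2$.

**Corollary 18.** *Fix $\gamma>0$ and $\Delta=3$. Generate $D$ from 1 by $t^+=2t+2\lceil\gamma\log_2t\rceil$. Then the complexity of learning $\mathcal H(n,m,3)$ is $\Theta(nm^{\gamma/(1+\gamma)})$.*

*Proof.* Every $t\in D\setminus\{1\}$ is a gap with $B(t)=\Theta(t^\gamma)$. Since consecutive thresholds at least double,
$$\Gamma\le\sum_{t\in D\setminus\{1\}}\min\{B(t),m/t\}=O(m^{\gamma/(1+\gamma)}).$$
Since $t^+/t$ is bounded, some gap is $\Theta(m^{1/(1+\gamma)})$. By (1), it gives the matching lower bound. ∎

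**Remark 19.** It is essential that the oracle rounds consistently. Suppose that it may instead return any value between $d_H(u,v)$ and $(1+\varepsilon)d_H(u,v)$, for a fixed $\varepsilon>0$. Put $t=\lceil2s/\varepsilon\rceil$, where $s$ is maximal subject to $(t+1)2^s\le m/2$. Use the construction of Section 4.5 with $\ell=t+s+1$, with $\beta_y=2$ at the odd heights in $(2t,2t+2s]$, and with $\beta_y=1$ elsewhere.

If $\hat u$ and $v$ lie in different edges, then (5) exceeds $t$, and the oracle may answer $\max\{j,2t+2s-j\}$. Otherwise it answers exactly. Each query is then an equality question, so Lemma 11 gives a lower bound of $\Omega(n2^s)=\Omega(nm/\log m)$ for $\Delta=3$. Adversarial errors of one percent are therefore far more costly than rounding up to a power of two.

## 6 Conclusions

We have determined the offline query complexity of learning orderly hypertrees for every rounding of the distance function. Once 1 and 2 are thresholds, the only extra cost comes from the ranges between twice a threshold and the next threshold, and $\Gamma_D$ measures that cost up to a constant factor. Randomization never saves more than a constant factor. The two tight offline bounds of Fallat et al. are special cases of this formula.

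Our tests use the fact that the vertices on a path occur at every integer distance, and that the skeleton is a tree. It remains open which scales are harmless for weighted hypertrees with a bounded ratio of weights, and whether powers of two suffice for chordal graphs of bounded degree.
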